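# On the Number of Active-Set Updates in Stochastic Programs with Log-Concave Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Royset's active-set strategy for CVaR and buffered failure probability problems optimizes over a subset of the $N$ sample points, adds every point that is nearly active at the solution, and repeats. We ask how many such rounds it needs. Suppose that the sampled problem is convex and feasible, that its $r$ loss or limit-state functions are affine in a log-concave random vector, and that the starting point is independent of the sample. Suppose also that a sample point enters with all its functions and that subproblems are solved exactly. With probability $1-\beta$, the convex hull of the first $O(r\log(Nr/\beta)\log(NrG/\delta))$ iterates then contains a $\delta$-feasible, $\delta$-optimal point, where $G$ is the largest violation encountered. The bound does not involve the dimension or the margin of the strategy, and it needs no constraint qualification. For $r=1$, given a Lagrange multiplier and a nondegeneracy condition, the exact optimal value is reached in a number of rounds polylogarithmic in $N$ and in the dimension of the random vector. Examples show that order $r\log N$ rounds can be necessary and that log-concavity cannot be dropped.

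**Keywords:** Stochastic programming; active-set strategy; Conditional Value-at-Risk; log-concave distributions; iteration complexity.

## 1 Introduction

Models based on Conditional Value-at-Risk (CVaR) [16] or the buffered failure probability [15] require large samples, although few sample points affect the solution. Let $\omega_1,\dots,\omega_N\in\mathbb R^d$ be the sample, $\mathbf N=\{1,\dots,N\}$, $\mathbf q=\{1,\dots,q\}$, and $\mathbf q_0=\{0\}\cup\mathbf q$. Let $g^k(x,\omega)$, $k\in\mathbf r=\{1,\dots,r\}$, be loss or limit-state functions, and partition $\mathbf r$ into possibly empty sets $\mathbf r^j$, $j\in\mathbf q_0$. For $S\subset\mathbf N$ and $X\subset\mathbb R^n$, we define

$$f_S^j(x)=\phi^j(x)+\frac1N\sum_{l\in S}\max\Big\{0,\max_{k\in\mathbf r^j}g^k(x,\omega_l)\Big\}$$

and the restricted problem

$$P(S):\quad \min_{x\in X}\{f_S^0(x)\mid f_S^j(x)\le0,\ j\in\mathbf q\}.$$

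The sample average problem is $P(\mathbf N)$.

Algorithm 2 of Royset [17] alternates between working on a smoothed version of $P(S)$ and adding to $S$ the sample points at which some $g^k$ is within a margin $\gamma$ of being positive. Its convergence proof uses only that $S$ can grow finitely often. The experiments in [17] show large savings, and also that a small margin can cause additional iterations. This raises the question of how many times $S$ must be enlarged, particularly when the margin is zero and $n$ is large.

Related strategies appear in [5, 11], but the published bounds known to us that apply to such schemes grow with $N$ or $n$. For affine $g^k$ the strategy is a relative of the multicut method, for which [1] gives a bound linear in $N$. Covering arguments for cutting-plane methods give bounds exponential in $n$ [8], and Kelley's method can be that slow [12, Section 3.3]. Rates for methods that regularize the subproblems are found in [2]. The closest result is due to Clarkson [6]; see also [4]. If the sample points define hard constraints of a linear program, adding all violated constraints succeeds in $n+1$ rounds, because each unsuccessful round finds a member of an optimal basis.

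We show that log-concave data remove the dimension. In an unsuccessful round, the half-space of newly violated outcomes contains a weighted mean of the missing sample points. The strategy therefore resembles the center-of-gravity method [9, 13], with cuts made in the space of outcomes. In decision space, accuracy $\delta$ requires the volume to shrink by a factor $\delta^n$. In the space of outcomes, the relevant scale is $1/N$. The difficulty is that the weights depend on the whole sample, and their mean may be far from the centroid of the distribution. We overcome this by tilting the distribution in each round until the cut passes through its centroid.

Under convexity in $x$ and affine dependence on a log-concave $\omega$, we obtain four results.

(i) The error of the best convex combination of the iterates decreases geometrically, at a rate that depends only on $r$, $\log N$, and the confidence level.

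(ii) For $r=1$, given nondegeneracy and a Lagrange multiplier, the exact optimal value is found in $O(\log N\log(dN))$ rounds at any fixed confidence level. For linear programs with polynomially many log-concave constraints, this replaces Clarkson's $n+1$ by $O(\log^2 n)$.

(iii) For $q=0$, given nondegeneracy, the expected number of unsuccessful rounds is at most $n+er(1+\log N)$.

(iv) There are such problems with $n=2r$ that require order $r\log N$ rounds.

Section 2 states the strategy and the assumptions. Section 3 proves the main probabilistic estimate, and Section 4 derives (i)–(iii). Section 5 contains (iv) and an example without log-concavity.

## 2 Active-Set Strategy

In this section, we specify the setting and record the facts about log-concavity that we use.

**Assumption 1.** *The following hold.*

(i) *The set $X$ is nonempty, compact, and convex.*

(ii) *The points $\omega_1,\dots,\omega_N$, $N\ge2$, are independent with a common log-concave density $p$. We write $\mathcal P$ for their law and $\Omega=\{p>0\}$.*

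(iii) *The functions $\phi^j$ and $g^k(\cdot,\omega)$, $\omega\in\Omega$, are finite and convex on an open convex set containing $X$, and each $g^k(x,\cdot)$ is affine.*

This covers CVaR portfolio problems with normal returns, and convex design problems whose limit-state functions are affine in log-concave loads and resistances. The results on exact solution also use the following condition.

**Assumption 2.** *For every $x\in X$, the affine functions $0,g^1(x,\cdot),\dots,g^r(x,\cdot)$ are distinct.*

In the portfolio problem, it holds whenever the allocations sum to one.

**Algorithm 1**

**Input.** A margin $\gamma\ge0$ and a point $x_0\in X$, both fixed before sampling.

**Step 0.** Set $i=0$ and $S_0=\emptyset$.

**Step 1.** Set $S_{i+1}=S_i\cup\{l\in\mathbf N\mid \max_{k\in\mathbf r}g^k(x_i,\omega_l)\ge-\gamma\}$.

**Step 2.** Replace $i$ by $i+1$, compute $x_i\in X$ by applying a solver to $P(S_i)$, and go to Step 1. □

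*Round $i$* consists of computing $x_i$ and *activating* the points in $S_{i+1}\setminus S_i$. We require only that $x_i$ be a Borel function of $S_1,\dots,S_i$ and $\omega_l$, $l\in S_i$.

When one $f^j$ is random, as in problems (40) and (41) of [17], this is the update rule of Algorithm 2 in [17] at a fixed sample size, with $\gamma_1=\gamma$ and with $\gamma_2=\infty$ as in the experiments there. When several $f^j$ are random, we use one active set for all of them. Since $x_0$ must not depend on the sample, our results apply to the later stages of that algorithm if each stage draws a fresh sample.

We call Algorithm 1 *exact* if $x_i$ solves $P(S_i)$ whenever that problem is feasible. Let $v_i$ and $v^*$ be the optimal values of $P(S_i)$ and $P(\mathbf N)$, so that $v_1\le v_2\le\dots\le v^*$. A round $i\ge1$ is *unsuccessful* if $v_i<v^*$.

Suppose that the algorithm is exact and $P(\mathbf N)$ is feasible. If round $i\ge1$ activates nothing, then $x_i$ solves $P(\mathbf N)$. Hence all unsuccessful rounds have $i\le N$. If $v_i=v^*$ and $P(S_i)$ has a unique solution, then $x_i$ also solves $P(\mathbf N)$.

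Affine images of log-concave laws are log-concave [14]. On the line, such a law is a point mass or has a log-concave density, and every integrable log-concave function decays exponentially. We use Grünbaum's inequality [7] in the form given in [10, Lemma 5.4]: a real random variable $\xi$ with a log-concave law satisfies

$$\Pr[\xi\ge E\xi]\ge1/e. \tag{1}$$

Let $\mathcal F_i$ be the sigma algebra generated by $S_0,\dots,S_i$ and $\omega_l$, $l\in S_i$. Set $K_0=\Omega$ and

$$K_{i+1}=\{\omega\in K_i\mid g^k(x_i,\omega)<-\gamma,\ k\in\mathbf r\}.$$

The set $K_{i+1}$ is convex and determined by $\mathcal F_i$. Moreover, $l\notin S_i$ if and only if $\omega_l\in K_i$.

**Lemma 1.** *Suppose that Assumption 1 holds. Given $\mathcal F_i$, the points $\omega_l$, $l\notin S_i$, are independent with law $\mathcal P(\cdot\mid K_i)$.*

**Proof:** The claim holds for $i=0$. The passage from $\mathcal F_i$ to $\mathcal F_{i+1}$ reveals, separately for each inactive point, either its value in $K_i\setminus K_{i+1}$ or only that it lies in $K_{i+1}$. Since $K_{i+1}$ is determined by $\mathcal F_i$, the claim follows by induction. □

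## 3 Central Rounds

For $k\in\mathbf r$ and weights $\lambda\in\mathbb R_+^N$, we call a round $i\in\{1,\dots,N\}$ *central for $(k,\lambda)$* if

$$\sum_{l\notin S_i}\lambda_l\,g^k(x_i,\omega_l)>0. \tag{2}$$

In this section, we bound the number of central rounds for all weights simultaneously, so that the weights may later be chosen from the whole sample. We fix $\beta\in(0,1)$ and set

$$m=\lceil9\log(Nr/\beta)\rceil,\qquad \nu=1-1/e.$$

Then $m\ge4$ and $\log(1/\nu)>4/9$. The first lemma combines (1) with Cramér's exponential change of measure.

**Lemma 2.** *If $\xi$ has a log-concave law on $\mathbb R$, then there is a $t\ge0$ such that*

$$E[e^{t\xi}]\le1\quad\text{and}\quad E[e^{t\xi}\mathbf 1_{\{\xi<0\}}]\le\nu.$$

**Proof:** Let $M(t)=E[e^{t\xi}]$. If $E\xi\ge0$, take $t=0$ and use (1). If $\xi<0$ almost surely, take the solution of $M(t)=\nu$.

Otherwise, $\xi$ has a density, $E\xi<0$, and $\Pr[\xi>0]>0$. The interval on which $M$ is finite is open, because an integrable tilt of the density is log-concave and decays exponentially. Thus $M$ tends to infinity at the right end of that interval. Since $M'(0)<0$, it has a unique minimizer $t>0$, with $M(t)\le1$ and $M'(t)=0$. The law tilted by $e^{t\xi}/M(t)$ is log-concave with mean zero, so (1) gives $E[e^{t\xi}\mathbf 1_{\{\xi<0\}}]\le\nu M(t)\le\nu$. □

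**Lemma 3.** *Suppose that Assumption 1 holds. With probability at least $1-\beta$, the following is true for all $k\in\mathbf r$, $\Lambda>0$, and $\lambda\in[0,\Lambda/m]^N$ with $\sum_l\lambda_l\le\Lambda$. If $I$ is a set of $m$ rounds that are central for $(k,\lambda)$, then the points still inactive after the last of these rounds have total weight at most $\Lambda/2$.*

**Proof:** We may assume that $m\le N$. Fix $k$ and a deterministic $I\subset\{1,\dots,N\}$ with $|I|=m$. Let $T=1+\max I$ and $\xi_i=g^k(x_i,\cdot)$.

We define $\mathcal F_i$-measurable numbers $t_i\ge0$ recursively, together with

$$h_i=\exp\Big(\sum_{i'<i}t_{i'}\xi_{i'}\Big),\qquad Z_i=\int_{K_i}h_i\,d\mathcal P,\qquad A_i=\nu^{-|\{i'\in I\,\mid\, i'<i\}|}.$$

If $i\notin I$ or $Z_i=0$, set $t_i=0$. Otherwise, $h_i\mathbf 1_{K_i}p/Z_i$ is a log-concave density, and we take the $t_i$ that the proof of Lemma 2 assigns to $\xi_i$ under this density. Since $\xi_i<0$ on $K_{i+1}$, in both cases

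$$\int_{K_i}h_{i+1}\,d\mathcal P\le Z_i\quad\text{and}\quad A_{i+1}Z_{i+1}\le A_iZ_i. \tag{3}$$

In particular, all $Z_i$ are finite.

For each $l\in\mathbf N$, let

$$V_i^l=\begin{cases}(1+A_i)Z_i/\mathcal P(K_i)&\text{if }l\notin S_i,\\ h_{\tau+1}(\omega_l)&\text{if $l$ was activated in round }\tau<i.\end{cases}$$

Then $V_0^l=2$, and $V_{i+1}^l=V_i^l$ for $l\in S_i$. For $l\notin S_i$, Lemma 1 and (3) give

$$\begin{aligned}\mathcal P(K_i)E[V_{i+1}^l\mid\mathcal F_i]&=\int_{K_i\setminus K_{i+1}}h_{i+1}\,d\mathcal P+(1+A_{i+1})Z_{i+1}\\&=\int_{K_i}h_{i+1}\,d\mathcal P+A_{i+1}Z_{i+1}\le(1+A_i)Z_i.\end{aligned}$$

Given $\mathcal F_i$, each $V_{i+1}^l$ is a function of $\omega_l$ alone, so these variables are conditionally independent. Consequently, $\prod_{l\in J}V_i^l$ is a supermartingale for every fixed $J\subset\mathbf N$.

Next, let

$$Y_l=\sum_{i\in I:\ l\notin S_i}t_i\xi_i(\omega_l)+m\log(1/\nu)\,\mathbf 1_{\{l\notin S_T\}}.$$

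If $l\in S_T$, then $e^{Y_l}=V_T^l$. If $l\notin S_T$, then $e^{Y_l}=A_Th_T(\omega_l)$, whose expectation given $\mathcal F_T$ is at most $V_T^l$. Using Lemma 1 once more, we obtain

$$E\Big[\exp\sum_{l\in J}Y_l\Big]\le2^{|J|}.$$

The sum of these bounds over all $k$, all $I$, and all $J$ with $|J|\le m$ is at most $r2^m(eN/m)^{2m}\le rN^{2m}$. By Markov's inequality, with probability at least $1-\beta$,

$$\sum_{l\in J}Y_l\le\log(rN^{2m}/\beta)\le\frac{2m^2}9 \tag{4}$$

for all such $k$, $I$, and $J$.

Assume (4), and let $k,\Lambda,\lambda,I$ be as in the statement. The vector $m\lambda/\Lambda$ has entries in $[0,1]$ and sum at most $m$. It is therefore a convex combination of indicator vectors of sets with at most $m$ elements, and $\sum_l\lambda_lY_l\le2m\Lambda/9$. On the other hand, (2) yields

$$\sum_l\lambda_lY_l=\sum_{i\in I}t_i\sum_{l\notin S_i}\lambda_l\xi_i(\omega_l)+m\log(1/\nu)\sum_{l\notin S_T}\lambda_l\ge\frac{4m}9\sum_{l\notin S_T}\lambda_l.$$

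The two inequalities give the claim. □

For nonzero $\lambda\in\mathbb R_+^N$, let $R(\lambda)$ be the sum of its entries divided by its smallest positive entry.

**Proposition 1.** *Suppose that Assumption 1 holds. With probability at least $1-\beta$, for every $k\in\mathbf r$ and every nonzero $\lambda\in\mathbb R^N_+$, at most $2m\log_2(2R(\lambda))$ rounds are central for $(k,\lambda)$.*

**Proof:** We work on the event of Lemma 3 and divide the rounds into epochs $a=0,1,\dots$, setting some points aside as we go. Let $\Lambda_a=2^{-a}\sum_l\lambda_l$. We maintain that, at the start of epoch $a$, the inactive points not yet set aside have weight at most $\Lambda_a$.

Among these points, set aside those with $\lambda_l>\Lambda_a/m$. There are fewer than $m$ of them. Let $\lambda'$ be the restriction of $\lambda$ to the others. We *count* a round if it is central for $(k,\lambda)$ and activates no point set aside so far. The epoch ends after $m$ counted rounds.

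In a counted round, every inactive point that has been set aside satisfies $g^k(x_i,\omega_l)<0$. Removing these terms preserves (2), so the round is central for $(k,\lambda')$. Lemma 3 now gives the required bound at the start of epoch $a+1$.

For $a=\lfloor\log_2R(\lambda)\rfloor$, the number $\Lambda_a/m$ is smaller than every positive weight. Then $\lambda'=0$ and no further round is counted. Thus at most $\log_2(2R(\lambda))$ epochs begin. Each central round is counted or activates a point set aside, and each epoch contributes at most $m$ counted rounds and $m$ such points. □

## 4 Number of Rounds

In this section, we use duality to show that unsuccessful rounds are central. We treat approximate solution of the general problem first and exact solution afterward.

### 4.1 Approximate Solution

For $v\in\mathbb R$, we measure optimality and feasibility together by

$$H_S(x;v)=\max\{f_S^0(x)-v,\ f_S^1(x),\dots,f_S^q(x)\}.$$

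Let $G$ be the largest value of $\max\{0,g^k(x_i,\omega_l)\}$ over $i\ge1$, $k\in\mathbf r$, and $l\notin S_i$, with $G=0$ if there is no such triple.

**Theorem 1.** *Suppose that Assumption 1 holds. With probability at least $1-\beta$, for all $T\in\{1,\dots,N\}$ and $v\in\mathbb R$,*

$$\min_{z\in\operatorname{co}\{x_1,\dots,x_T\}}H_{\mathbf N}(z;v)\le\max_{1\le i\le T}H_{S_i}(x_i;v)+2NrG\,2^{-T/(2rm)}. \tag{5}$$

**Proof:** We work on the event of Proposition 1. Let $\delta$ be the minimum in (5) minus the maximum in (5). We may assume that $\delta>0$. The value $H_{\mathbf N}(x;v)$ is the maximum of

$$-\mu^0v+\sum_{j\in\mathbf q_0}\mu^j\phi^j(x)+\frac1N\sum_{l\in\mathbf N}\sum_{k\in\mathbf r}\lambda_l^kg^k(x,\omega_l) \tag{6}$$

over nonnegative $(\mu,\lambda)$ with $\sum_j\mu^j=1$ and $\sum_{k\in\mathbf r^j}\lambda_l^k\le\mu^j$ for all $j$ and $l$. By the minimax theorem, one such pair makes (6) at least the left-hand side of (5) throughout the convex hull.

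At $x=x_i$, the part of (6) that omits the inactive points is at most $H_{S_i}(x_i;v)$. Hence

$$\frac1N\sum_{k\in\mathbf r}\sum_{l\notin S_i}\lambda_l^kg^k(x_i,\omega_l)\ge\delta,\qquad i=1,\dots,T. \tag{7}$$

In particular, $G\ge\delta$. Replace by zero all weights smaller than $\delta/(rG)$. This lowers the left-hand side of (7) by less than $\delta$, so each of the $T$ rounds is central for some $(k,\lambda^k)$. Every nonzero $\lambda^k$ now has $R(\lambda^k)\le NrG/\delta$. Proposition 1 gives $T\le2rm\log_2(2NrG/\delta)$, which is (5). □

If the algorithm is exact and $P(\mathbf N)$ is feasible, the maximum in (5) is nonpositive for $v=v_T$. Once

$$T\ge2rm\log_2(2NrG/\delta),$$

some convex combination $z$ of the iterates therefore satisfies $f_{\mathbf N}^0(z)\le v_T+\delta\le v^*+\delta$ and $f_{\mathbf N}^j(z)\le\delta$, $j\in\mathbf q$. Finding $z$ is a convex problem in $T$ variables. For $q=0$, we also obtain $v^*-v_T\le\delta$.

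For other solvers, the maximum in (5) accounts for the subproblem errors, which do not accumulate. The exponential smoothing in [17] is covered as well. The smoothed functions dominate the unsmoothed ones and increase with $S$. Solutions of smoothed restricted problems thus make the maximum nonpositive when $v$ is the finite optimal value of the full smoothed problem.

### 4.2 Exact Solution with One Random Function

We now let $r=1$, write $g=g^1$, and let $j_0$ be the index with $\mathbf r^{j_0}=\{1\}$. We say that $P(\mathbf N)$ *has a Lagrange multiplier* if it is feasible and

$$\min_{x\in X}\sum_{j\in\mathbf q_0}\mu^jf^j_{\mathbf N}(x)=v^*$$

for some $\mu\ge0$ with $\mu^0=1$. This is automatic for $q=0$. It also holds under Slater's condition and for feasible polyhedral problems.

Write $\hat\omega=(1,\omega)$ and $g(x,\omega)=\langle\hat\omega,b(x)\rangle$. The dual problem is to maximize the concave function

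$$D(\mu,s)=\min_{x\in X}\Big\{\sum_{j\in\mathbf q_0}\mu^j\phi^j(x)+\frac1N\langle s,b(x)\rangle\Big\},\qquad s=\sum_l\lambda_l\hat\omega_l,$$

over $\mu\ge0$ with $\mu^0=1$ and $\lambda\in[0,\mu^{j_0}]^N$. If a Lagrange multiplier exists, the minimax theorem shows that the maximum is attained and equals $v^*$. We select the optimal $(\mu,s)$ of least norm.

Almost surely the sample is in *general position*, meaning that any $d+1$ or fewer of the vectors $\hat\omega_l$ are linearly independent. Under Assumption 2, the selected $(\mu,s)$ then determines $\lambda$. Indeed, complementary slackness at a solution $x^*$ fixes $\lambda_l$ whenever $g(x^*,\omega_l)\ne0$. At most $d$ points remain, and their vectors $\hat\omega_l$ are independent.

We call $\lambda_l$ *fractional* if $0<\lambda_l<\mu^{j_0}$. The next lemma is in the spirit of smoothed analysis [18], with the sample itself supplying the perturbation.

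**Lemma 4.** *Suppose that Assumptions 1 and 2 hold, $r=1$, and $\eta\in(0,1)$. The probability that $P(\mathbf N)$ has a Lagrange multiplier and that two fractional entries of the selected $\lambda$ have ratio at most $\eta$ is no greater than $2dN^2\eta$.*

**Proof:** See the Appendix. □

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $r=1$, and Algorithm 1 is exact. With probability at least $1-2\beta$, if $P(\mathbf N)$ has a Lagrange multiplier, then the number of unsuccessful rounds is at most*

$$2\lceil9\log(N/\beta)\rceil\log_2(8dN^4/\beta).$$

**Proof:** Let $(\mu,\lambda)$ be the selected dual solution. Evaluating the expression that defines $D$ at $x_i$, and using the feasibility of $x_i$ in $P(S_i)$, we obtain

$$v^*\le v_i+\frac1N\sum_{l\notin S_i}\lambda_lg(x_i,\omega_l).$$

Write $\lambda=\lambda'+\lambda''$, where $\lambda''$ consists of the fractional entries. Every unsuccessful round is central for $(1,\lambda')$ or $(1,\lambda'')$.

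A zero vector has no central rounds. Otherwise $R(\lambda')\le N$, since the positive entries of $\lambda'$ are equal. Lemma 4 with $\eta=\beta/(2dN^2)$ gives $R(\lambda'')\le2dN^3/\beta$ outside an event of probability $\beta$. The result follows from Proposition 1. □

For example, let $X$ be a polytope, $\phi^0$ linear, $q=j_0=1$, $\phi^1=0$, and $g(x,\omega)=\langle\omega,(x,-1)\rangle$. Then $P(\mathbf N)$ is a linear program with $N$ random constraints and $d=n+1$. With $\gamma=0$, Algorithm 1 adds the violated constraints in each round. Theorem 2 bounds the number of rounds on feasible instances by $O(\log N\log(nN))$ at any fixed confidence level, for every log-concave law of the rows.

### 4.3 Sharp Order in the Sample Size

A different argument saves one logarithm and gives a small constant, at the price of an additive $n$. That term comes from Clarkson's counting argument [6].

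**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, $q=0$, and Algorithm 1 is exact. The expected number of unsuccessful rounds is at most $n+er(1+\log N)$.*

**Proof:** Let $x^*$ be the least-norm solution of $P(\mathbf N)$, and put $g^0=0$. For $k\in\mathbf r$, define the convex set

$$C^k(x)=\{\omega\in\Omega\mid g^k(x,\omega)>g^{k'}(x,\omega),\ k'\in\{0,\dots,r\}\setminus\{k\}\}.$$

Call $l$ *tied* if the maximum of $g^0(x^*,\omega_l),\dots,g^r(x^*,\omega_l)$ is attained more than once.

First, almost surely at most $n$ points are tied. By Assumption 2, an equation $g^k(x,\omega)=g^{k'}(x,\omega)$ determines one coordinate of $\omega$ as a locally Lipschitz function of $x$ and the other coordinates. The $(n+1)$-tuples that satisfy such equations at a common $x$ therefore lie in finitely many locally Lipschitz images of sets of dimension $n+(n+1)(d-1)<(n+1)d$. These images are null sets.

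Second, the minimax theorem gives weights $\lambda_l^k\ge0$, with $\sum_k\lambda_l^k\le1$, such that

$$\phi^0(x)+\frac1N\sum_{l,k}\lambda_l^kg^k(x,\omega_l)\ge v^*,\qquad x\in X.$$

Evaluation at $x^*$ forces $\lambda_l^k=\mathbf 1_{C^k(x^*)}(\omega_l)$ for untied $l$. Let

$$M_i^k=\{l\mid\omega_l\in K_i\cap C^k(x^*)\}.$$

Evaluation at $x_i$ shows that an unsuccessful round either activates a tied point or satisfies, for some $k$,

$$\sum_{l\in M_i^k}g^k(x_i,\omega_l)>0. \tag{8}$$

It remains to show that, for each $k$, (8) holds in at most $e(1+\log N)$ rounds on average.

Fix $i$, $k$, and a nonempty $J\subset\mathbf N$. Let $\bar\omega$ be the mean of $\omega_l$, $l\in J$, and let $\mathcal G$ be generated by $\bar\omega$ and $\omega_l$, $l\notin J$. Let $\tilde x_i$ and $\tilde K_i$ result from running the algorithm without ever activating a point of $J$. Let $\tilde x$ be the least-norm minimizer over $X$ of

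$$\tilde f=f^0_{\mathbf N\setminus J}+\frac{|J|}Ng^k(\cdot,\bar\omega).$$

These objects are determined by $\mathcal G$, as is the convex set $Q=\tilde K_i\cap C^k(\tilde x)$. We claim that

$$M_i^k=J\quad\Longleftrightarrow\quad\{l\mid\omega_l\in Q\}=J. \tag{9}$$

Under either condition, the two runs agree through $x_i$, by induction on the rounds. Moreover, $f^0_{\mathbf N}=\tilde f$ near $x^*$ under the first condition, and near $\tilde x$ under the second. Being the least-norm minimizer of a convex function on a convex set is a local property. Thus $x^*=\tilde x$ in both cases, and (9) follows.

Given $\mathcal G$ and $M_i^k=J$, the vector $(\omega_l)_{l\in J}$ consequently has density proportional to $\prod_{l\in J}p(\omega_l)\mathbf 1_Q(\omega_l)$ on the affine subspace where its mean is $\bar\omega$. This law is log-concave and exchangeable. Each $g^k(x_i,\omega_l)$, $l\in J$, therefore has a log-concave conditional law with mean $g^k(x_i,\bar\omega)$. Condition (8) says that this mean is positive. In that case, (1) shows that each point of $J$ is activated with conditional probability at least $1/e$.

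Let $\chi(a)=\sum_{u=1}^a1/u$, so that $\chi(a)-\chi(a')\ge(a-a')/a$ for $0\le a'\le a$ and $a\ge1$. Since $M_{i+1}^k\subset M_i^k$, summation over $J$ gives

$$E[\chi(|M_i^k|)-\chi(|M_{i+1}^k|)]\ge e^{-1}\Pr[\text{(8) holds in round }i].$$

Summing over $i$ and using $\chi(N)\le1+\log N$ completes the proof. □

## 5 Examples

In this section, we show that the distributional assumption cannot be dropped and that the factor $r\log N$ cannot be reduced.

### 5.1 Example 1: Data That Are Not Log-Concave

Let $q=0$, $r=1$, and $N=n^2$. Let $X$ be the unit simplex and let $\omega$ be uniform on the unit vectors $e_1,\dots,e_n$. Set

$$g(x,\omega)=\langle\omega,x\rangle-\frac1{2n},\qquad \phi^0(x)=\frac1{4nN}\sum_{u=1}^nu\,x^u,\qquad x_0=e_1,\qquad\gamma<\frac1{2n}.$$

With probability at least $1-ne^{-n}$, every unit vector appears in the sample, and then $v^*\ge1/(2N)$.

Suppose that $S_i$ consists of the copies of $e_1,\dots,e_i$, with $i<n$. Raising any of the first $i$ coordinates above $1/(2n)$ costs at least $1/N$ per unit, which exceeds every coefficient of $\phi^0$. The unique solution of $P(S_i)$ thus assigns $1/(2n)$ to each of them and the remainder to coordinate $i+1$. It has $v_i\le1/(4N)$ and activates only the copies of $e_{i+1}$.

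The gap therefore stays at least $1/(4N)$ for $\sqrt N-1$ rounds, although $G\le1$. For log-concave data, Theorem 1 allows only $O(\log^2N)$ such rounds at a fixed confidence level.

### 5.2 Example 2: Uniform Data on a Cube

**Proposition 2.** *Let $1\le r\le N^{1/30}$ and $T=r\lfloor\frac1{30}\log_{64}N\rfloor$. There are instances satisfying Assumptions 1 and 2, with $q=0$, $n=2r$, and $\omega$ uniform on a cube in $\mathbb R^r$, for which the following holds with probability tending to one as $N\to\infty$. The exact algorithm with $\gamma=0$ has unique iterates in rounds $1,\dots,T$, its violations satisfy $G\le1$, and $v^*-v_i\ge1/N$ for $1\le i<T$.*

**Proof:** See the Appendix. □

On these instances, Theorem 3 is sharp up to a constant factor. Theorem 1 at accuracy $1/N$, and Theorem 2, are sharp up to one factor of order $\log N$.

## 6 Conclusions

For convex problems that depend affinely on log-concave data, the active-set strategy reaches a given accuracy in a number of rounds that does not depend on the dimension, even with zero margin. With one random function, nondegeneracy, and a Lagrange multiplier, it finds the exact optimal value in polylogarithmically many rounds. The results count rounds and do not bound the size of the active sets. We do not know whether the second logarithm in Theorem 2 is necessary, or whether that theorem extends to several limit-state functions with polynomial dependence on $r$.

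## Appendix

**Proof of Lemma 4.** Let $B$ be the event that the sample is in general position, a Lagrange multiplier exists, $\lambda_1$ and $\lambda_2$ are fractional, and $\lambda_2\le\eta\lambda_1$. It suffices to show that $\Pr[B]\le2d\eta$. Write $\omega_1=\omega_2+\rho u$, with $\rho>0$ and $\|u\|=1$, and condition on $u,\omega_2,\dots,\omega_N$.

We first show that $B$ confines $\log\rho$ to an interval of length $\eta$. With $\sigma=\lambda_1+\lambda_2$ and $\pi=\rho\lambda_1$,

$$\lambda_1\hat\omega_1+\lambda_2\hat\omega_2=\sigma\hat\omega_2+\pi(0,u).$$

Thus $(\mu,s)$ is a linear function of $y=(\mu,\sigma,\p,\lambda_3,\dots,\lambda_N)$, and this function does not involve $\rho$. Only the dual constraints $0\le\lambda_1,\lambda_2\le\mu^{j_0}$ depend on $\rho$, and they are slack on $B$.

Suppose that $B$ occurs for $\rho$ and $\rho'$, with selected solutions $y$ and $y'$. Order the vectors $y$ first by larger $D(\mu,s)$ and then by smaller $\|(\mu,s)\|$. By symmetry, assume that $y'$ is at least as good as $y$. For small $t>0$, the point $y+t(y'-y)$ is dual feasible for $\rho$. By concavity of $D$ and convexity of the norm, it is at least as good as $y$. Uniqueness of the selected solution gives $y'=y$.

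Hence $\sigma$ and $\pi$ are the same for all $\rho$ for which $B$ occurs. Our claim follows because

$$\rho=\frac\pi\sigma\Big(1+\frac{\lambda_2}{\lambda_1}\Big)\in\Big[\frac\pi\sigma,\ \frac\pi\sigma(1+\eta)\Big].$$

The conditional density $h$ of $\log\rho$ is proportional to $\rho^dp(\omega_2+\rho u)$. It tends to zero at $-\infty$ and is locally absolutely continuous in the interior of its support. By concavity of $\log p$, almost everywhere there,

$$\frac{h'}h=d+\rho\,\partial_\rho\log p(\omega_2+\rho u)\le d+\log\frac{\|p\|_\infty}{p(\omega_2)}.$$

Since $h$ integrates to one, $h\le d+\log(\|p\|_\infty/p(\omega_2))$.

Finally, $E[\log(\|p\|_\infty/p(\omega_2))]\le d$; see [3]. To verify this, integrate $p((1-t)w+t\omega)\ge p(w)^{1-t}p(\omega)^t$ over $\omega$, for $w\in\Omega$ and $t\in(0,1)$. Jensen's inequality gives

$$-d\log t\ge(1-t)\big(\log p(w)-E[\log p(\omega_2)]\big),$$

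and we let $t\to1$. Consequently, $\Pr[B]\le2d\eta$. □

**Proof of Proposition 2.** Let

$$A=T/r,\qquad \zeta=N^{-2/3},\qquad c=64^{-A}/r,\qquad \kappa=c/(4r).$$

Let $\omega$ be uniform on $[1-1/\zeta,1]^r$, so that each coordinate has density $\zeta$. For $x=(y,w)\in\mathbb R^r\times\mathbb R^r$, set

$$g^k(x,\omega)=\omega^ky^k-w^k,\qquad \phi^0(x)=-\zeta\sum_k(y^k/2-w^k).$$

For $0\le i\le T$, let $s_i^k=4^{-a}$, where $a$ is the number of $i'\in\{1,\dots,i\}$ with $i'\equiv k\pmod r$. Define the point $z_i=(y,w)$ by taking $y^k=4^{-i/r}$ if $i\ge1$ and $k\equiv i\pmod r$, taking $y^k=\kappa$ otherwise, and setting $w^k=s_i^ky^k$. Then

$$g^k(z_i,\omega)=y^k(\omega^k-s_i^k)\le1.$$

Let $X=\operatorname{co}\{z_0,\dots,z_T\}$ and $x_0=z_0$. Assumption 2 holds because $y>0$ on $X$, and $G\le1$.

We show inductively that $x_i=z_i$. After visiting $z_0,\dots,z_{i-1}$, the algorithm has activated exactly the points with $\omega_l^k\ge s_{i-1}^k$ for some $k$. Consider the linear function

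$$L_i(x)=\phi^0(x)+\frac1N\sum_{l,k}\mathbf 1_{\{\omega_l^k\ge s_{i-1}^k\}}g^k(x,\omega_l).$$

Outside an event of probability at most $Nr^2\zeta^2=o(1)$, no sample point has two nonnegative coordinates. Then $L_i\le f^0_{S_i}$ on $X$, with equality at $z_i$. It therefore suffices to show that $z_i$ is the unique minimizer of $L_i$ among $z_0,\dots,z_T$.

Integration gives, with $y$ denoting the first block of $z_j$,

$$E[L_i(z_j)]=-\zeta\sum_ky^ks_{i-1}^k\big(s_{i-1}^k/2-s_j^k\big).$$

Let $U_{ij}$ be the term of this sum with $k\equiv j\pmod r$, and put $U_{i0}=0$. The remaining terms total at most $r\kappa=c/4$ in absolute value. The largest of the numbers $s_{i-1}^k$ is $\bar s=4^{1-\lceil i/r\rceil}$, attained at $k\equiv i\pmod r$. Hence:

- $U_{ii}=4^{-i/r}\bar s^2/4\ge4rc$;
- $U_{ij}\le0$ for $j<i$;
- $U_{ij}\le4^{-1/r}U_{ii}$ for $i<j<i+r$;
- $U_{ij}\le4^{-j/r}\bar s^2/2\le U_{ii}/2$ for $j\ge i+r$.

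Both $4^{-1/r}$ and $1/2$ are at most $1-1/(2r)$. Thus $U_{ii}-U_{ij}\ge2c$, and

$$E[L_i(z_j)-L_i(z_i)]\ge3\zeta c/2,\qquad j\ne i.$$

Each $L_i(z_j)$ has variance at most $r\zeta/N$. By Chebyshev's inequality, all $T(T+1)$ of these variables lie within $\zeta c/2$ of their means, except with probability at most

$$2r^2A^2\cdot\frac{4r}{\zeta Nc^2}\le8A^2N^{-1/10}=o(1).$$

On the remaining event, $L_i(z_j)-L_i(z_i)\ge\zeta c/2$ for all $j\ne i$, which completes the induction. For $1\le i<T$ and large $N$,

$$v^*-v_i\ge v_{i+1}-v_i\ge L_i(z_{i+1})-L_i(z_i)\ge\tfrac12N^{-11/15}\ge1/N.\qquad\square$$
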